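# Event triggering control with an arbitrary minimum inter-event time for rapidly stabilizable, asymptotically odd, globally Lipschitz systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Countdown triggers guarantee a positive minimum inter-event time (MIET), but the guaranteed value is capped by a constant of the loop. This paper removes the cap by designing the held input together with the trigger. The plant is assumed to be globally Lipschitz, and odd up to terms that are sublinear at the origin and at infinity. It need not be differentiable, input-affine or open-loop stable. We prove that every MIET can be combined with every global exponential decay rate if and only if unrestricted inputs of linear size achieve one decay rate above the plant's one-sided Lipschitz contraction bound. The same condition is equivalent to global exact controllability, at linear cost, by arbitrarily long holds whose number depends only on the state dimension. The closed loop is input-to-state stable with respect to disturbances and measurement noise. Examples show that the symmetry cannot be dropped, that the rate threshold is sharp, and that periodic sampling cannot replace the trigger.

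**Keywords:** Event-triggered control, minimum inter-event time, controllability under sampling, Borsuk–Ulam theorem, robustness.

## 1. Introduction

A feedback loop that shares a network or a processor can update its input only so often. An event-triggered controller is therefore usable only if its MIET exceeds a number dictated by the platform. Excluding Zeno behavior does not meet this requirement. The designer must be able to prescribe the MIET.

The static rule of Tabuada (2007) and the dynamic rule of Girard (2015) give positive MIETs that depend on Lipschitz and Lyapunov constants. Borgers and Heemels (2014) showed that small perturbations can destroy such guarantees, and formalized robust global event separation. A waiting time restores separation (see, e.g., Selivanov and Fridman, 2016), provided the given feedback tolerates it. Berneburg and Nowzari (2019) obtained a designable MIET for consensus. Chu, Huang and Sun (2020) proposed a countdown variable for general plants, with the aim of a freely designable MIET and robust global event separation. As recalled in Section 2, their lower bound cannot be tuned past a constant of the loop.

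For linear plants, redesigning the feedback removes this limit, because controllability survives sampling at every period outside a discrete set (Kalman, Ho and Narendra, 1963). General nonlinear results on sampled controllability concern sufficiently fine sampling (Sontag, 1983; Bourdin and Trélat, 2020). Karafyllis and Kravaris (2007) give conditions for global stabilization with some positive sampling period. For strict feedforward systems, Karafyllis and Krstic (2010) allow arbitrarily sparse measurements when the input is adjusted continuously. Bounded perturbations of linear systems can be treated by fixed-point methods (cf. Lukes, 1972). The difficult case is a nonlinearity as large as the linear part: over a long hold, no linear model then approximates the plant.

This paper treats that case for globally Lipschitz, asymptotically odd plants (Assumptions 1 and 2). Its contributions are as follows.

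1. We give a necessary and sufficient condition for the MIET and the decay rate to be both freely designable. The condition makes no reference to sampling. Within the stated class, it holds for all strict-feedback chains.
2. We prove that the same condition is equivalent to global exact controllability, at linear cost, with any dwell time. This is a nonlinear, nonsmooth counterpart of the Kalman–Ho–Narendra theorem. We know of no earlier result of this kind for this class.
3. We construct a countdown controller that keeps the prescribed MIET and has a linear gain from disturbances and measurement noise.
4. We show that the result fails without the symmetry, at the threshold rate, and with a fixed sampling period.

Several ideas in the proof have classical sources. Brunovský (1976) used oddness to obtain local controllability from a Lie rank condition. Raising the rank of an endpoint map one step at a time goes back to Krener (1974). Working around a loop through the equilibrium is the return method of Coron (1992). Here neither Lie brackets nor short pulses are available. We obtain the loop from the Borsuk–Ulam theorem, and replace integral manifolds by supports of Lipschitz currents.

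Section 2 describes the mechanism, and Section 3 proves the main theorem. Section 4 treats standard classes of plants and robustness. Section 5 contains the examples, and Section 6 concludes.

**Notations.** $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product. We write $Q^k=[-1,1]^k$, with $Q^0=\{0\}$ and $\partial Q^0=\emptyset$. A *hold* is a time interval on which the input is constant.

## 2. Event-Triggering Mechanism

The plant is
$$\dot x=f(x,u),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m. \tag{1}$$

**Assumption 1.** $f(0,0)=0$, and $|f(x,u)-f(x',u')|\le L(|x-x'|+|u-u'|)$ for all $x,x',u,u'$.

**Assumption 2.** With $z=(x,u)$, the ratio $|f(z)+f(-z)|/|z|$ tends to zero both as $|z|\to0$ and as $|z|\to\infty$.

We call such an $f$ *asymptotically odd*. Every odd $f$ qualifies. The condition at the origin holds whenever $f$ is differentiable there. The condition at infinity allows arbitrary bounded asymmetric terms.

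Fix any $\mu\ge0$ such that
$$\langle f(x,u)-f(x',u),\,x-x'\rangle\ge-\mu|x-x'|^2\qquad\text{for all }x,x',u. \tag{2}$$
The choice $\mu=L$ always works. Two solutions driven by the same input cannot approach each other faster than $e^{-\mu t}$.

### 2.1 Countdown with a Given Feedback Law

Chu, Huang and Sun (2020) hold the value of a given feedback law. They reset a variable $Z$ to $\bar Z$ at each event and trigger when it reaches zero. Their lower bound on the MIET can be written as
$$\int_0^{\bar Z}\frac{dz}{b(1+z)^2+\varepsilon},$$
where $b$ is determined by the Lipschitz and Lyapunov data. This is less than $1/b$ for all choices of $\bar Z,\varepsilon>0$.

Some limit is in general unavoidable when the feedback is fixed. For $\dot x=x+u$ and $u=-Kx(t_i)$ with $K>1$, a hold of length $h$ multiplies the state by $K-(K-1)e^h$. Hence no trigger with MIET at least $\log\frac{K+1}{K-1}$ is stabilizing.

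### 2.2 Countdown with a Redesigned Feedback Law

Let $\tau>0$ be the required MIET, $\delta>0$ a timing slack, and $\lambda>0$ the required decay rate. We design three maps
$$\kappa:\mathbb R^n\to\mathbb R^m,\qquad \bar Z:\mathbb R^n\to[\tau,\tau+\delta],\qquad V:\mathbb R^n\to[0,\infty).$$
Let $y$ be the measured state; $y=x$ except in Section 4.2. Starting from $t_0=0$, after the event at $t_i$ set
$$
\begin{aligned}
u(t)&=\kappa(y(t_i)),\qquad Z(t)=\max\{0,\ \bar Z(y(t_i))-(t-t_i)\},\\
t_{i+1}&=\inf\{t>t_i:\ Z(t)=0\ \text{ and }\ V(y(t))>e^{-\lambda(t-t_i)}V(y(t_i))\},
\end{aligned}\tag{3}
$$
with $\inf\emptyset=\infty$. The decay test is of the type used by Mazo, Anta and Tabuada (2010). By construction $t_{i+1}-t_i\ge\tau$. The question is whether the three maps can be chosen to stabilize the plant.

## 3. Freely MIET-Designable Event Triggering Control for Nonlinear Systems

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\mu\ge 0$ satisfy (2), and put $N=(n+2)^{n+1}$. The following are equivalent.*

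**(i)** *There are $c>0$ and $\lambda_0>\mu$ such that, from every $x_0$, some measurable input gives*
$$|x(t)|\le ce^{-\lambda_0t}|x_0|,\qquad |u(t)|\le c|x_0|\qquad(t\ge0).$$

**(ii)** *For all $\tau,\delta>0$ there is $C$ such that any $x_0$ can be steered exactly to any $x_1$ by $N$ holds, with lengths in $(\tau,\tau+\delta)$ and input values of norm at most $C(|x_0|+|x_1|)$.*

**(iii)** *For all $\tau,\delta,\lambda>0$ there are maps $\kappa,\bar Z,V$ and a constant $C$ such that every solution of (1), (3) satisfies*
$$t_{i+1}-t_i\ge\tau,\qquad |x(t)|\le Ce^{-\lambda t}|x(0)|,\qquad |u(t)|\le C|x(0)|. \tag{4}$$

We call a plant satisfying (i) *rapidly stabilizable*. The main step is (i)⇒(ii). We first prove a local version for odd plants, and then apply it to limits of rescalings of $f$.

### 3.1 Returning to the Origin

Fix $\tau,\delta>0$, and let $f$ satisfy Assumption 1. Denote by $\phi^u_t$, $t\in\mathbb R$, the flow of (1) with constant input $u$. By Gronwall's inequality, each $\phi^u_t$ is a bi-Lipschitz homeomorphism of $\mathbb R^n$, and $(x,u,t)\mapsto\phi_t^u(x)$ is Lipschitz on bounded sets.

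A *word* of length $\ell$ is a list $w=((u_1,h_1),\dots,(u_\ell,h_\ell))$ with $u_j\in\mathbb R^m$ and $h_j\in(\tau,\tau+\delta)$. These words form an open set $\mathcal W_\ell\subset\mathbb R^{\ell(m+1)}$. Define
$$\|w\|=\max_j|u_j|,\qquad \Phi_w=\phi^{u_\ell}_{h_\ell}\circ\cdots\circ\phi^{u_1}_{h_1},\qquad E(w)=\Phi_w(0).$$
We call $\|w\|$ the *amplitude*. The empty word has amplitude zero and acts as the identity. We write $wv$ for $w$ followed by $v$, and $aw$ for $w$ with its input values multiplied by $a\in\mathbb R$.

On $\mathcal W_\ell$ we have $|E(w)|\le C_\ell\|w\|$ for a constant $C_\ell$. Placing holds with zero input in front of $w$ does not change $E(w)$; we call this *padding*. If $f$ is odd, then $\Phi_{-w}(-x)=-\Phi_w(x)$.

**Lemma 1.** *Let $f$ be odd. Let $\mathcal G\subset\mathcal W_\ell$ consist of words of amplitude less than $\varepsilon$, and suppose it contains words of arbitrarily small amplitude. Then $E(wv)=0$ for some $w\in\mathcal G$ and some word $v$ of length at most $n\ell$ with $\|v\|<\varepsilon$.*

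**Proof.** Suppose not. We choose $w_1,\dots,w_{n+1}\in\mathcal G$ so that the maps
$$P_j(x,a)=\Phi_{a_1w_1}\circ\cdots\circ\Phi_{a_jw_j}(x),\qquad a\in Q^j,$$
satisfy $P_j(0,a)\ne0$ for all $a\in\partial Q^j$. Any $w_1$ will do, since $P_1(0,\pm1)=\pm E(w_1)\neq0$.

Assume $w_1,\dots,w_j$ are chosen, with $j\le n$. By compactness there is $\eta>0$ such that $P_j(x,a)\neq0$ whenever $|x|\le\eta$ and $a\in\partial Q^j$. Choose $w_{j+1}\in\mathcal G$ with $C_\ell\|w_{j+1}\|\le\eta$. Then
$$P_{j+1}(0,(a,a_{j+1}))=P_j(E(a_{j+1}w_{j+1}),a).$$
If $a\in\partial Q^j$, this is nonzero by the choice of $\eta$. If $a_{j+1}=1$, it equals $E(w_{j+1}v)$ for a word $v$ of length $j\ell\le n\ell$ and amplitude less than $\varepsilon$, so it is nonzero by supposition. The case $a_{j+1}=-1$ follows by oddness. These cases cover $\partial Q^{j+1}$.

Thus $P_{n+1}(0,\cdot)$ is a continuous odd map from the $n$-sphere $\partial Q^{n+1}$ to $\mathbb R^n\setminus\{0\}$. This contradicts the Borsuk–Ulam theorem. ∎

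### 3.2 Regular Words and Their Supports

Call $w\in\mathcal W_\ell$ *$k$-regular* if there is a Lipschitz map $\gamma:Q^k\to\mathcal W_\ell$ with $\gamma(0)=w$ such that $g=E\circ\gamma$ is differentiable at $0$, with derivative of rank $k$. Every word is $0$-regular, and padding preserves regularity.

Suppose also that $\|w\|<\varepsilon$. Replace $\gamma(\theta)$ by $\gamma(s\theta)$ for small $s>0$, and let $\Pi:\mathbb R^n\to\mathbb R^k$ be a left inverse of the resulting derivative. We may then assume that
$$\|\gamma(\theta)\|<\varepsilon,\qquad |\Pi(g(\theta)-g(0))-\theta|\le\tfrac12|\theta|\qquad(\theta\in Q^k). \tag{5}$$
When $k=n$, the map $\Pi$ is invertible.

The image of $g$ need not be a manifold, so we use a substitute. For a Lipschitz map $g:Q^k\to\mathbb R^p$ and a smooth compactly supported $k$-form $\omega$ on $\mathbb R^p$, put
$$[g](\omega)=\int_{Q^k}g^*\omega.$$
For $k=0$ this means $\omega(g(0))$. Let $S(g)$ be the support of this current. It consists of the points each of whose neighborhoods contains the support of some $\omega$ with $[g](\omega)\ne0$. It is a compact subset of $g(Q^k)$.

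We use two standard facts (Federer, 1969, §4.1).

**(F1)** If $\Psi$ is a bi-Lipschitz homeomorphism of $\mathbb R^p$, then $S(\Psi\circ g)=\Psi(S(g))$.

**(F2)** Let $H:Q^k\times[0,1]\to\mathbb R^p$ be Lipschitz, with derivative of rank at most $k$ almost everywhere. Then $[H(\cdot,0)](\omega)=[H(\cdot,1)](\omega)$ whenever the support of $\omega$ misses $H(\partial Q^k\times[0,1])$.

Both follow by smoothing, because integrals of pulled-back forms converge under uniform convergence with bounded Lipschitz constants. For (F1), smoothing $\Psi$ gives $S(\Psi\circ g)\subset\Psi(S(g))$, and $\Psi^{-1}$ gives the reverse inclusion. Fact (F2) is Stokes' formula together with $H^*d\omega=0$.

**Lemma 2.** *If a Lipschitz map $g:Q^k\to\mathbb R^n$ satisfies the second inequality in (5), then $g(0)\in S(g)$ and $g(0)\notin g(\partial Q^k)$.*

**Proof.** The case $k=0$ is immediate. Otherwise put $\tilde g(\theta)=\Pi(g(\theta)-g(0))$ and $H(\theta,s)=\theta+s(\tilde g(\theta)-\theta)$. Then $|H(\theta,s)|\ge|\theta|/2$ for $s\in[0,1]$, which proves the second claim.

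Let $0<\sigma<1/2$. Let $\beta$ be a $k$-form on $\mathbb R^k$ with integral one, supported in the ball of radius $\sigma$ about $0$. By (F2) with $p=k$,
$$[\tilde g](\beta)=[\mathrm{id}](\beta)=1.$$
The integrand $\tilde g^*\beta$ vanishes unless $|\theta|\le2\sigma$. For such $\theta$ we have $|g(\theta)-g(0)|\le2\sigma L_g$, where $L_g>0$ is a Lipschitz constant of $g$.

Pull $\beta$ back by $x\mapsto\Pi(x-g(0))$. Multiply it by a cutoff that equals one within distance $2\sigma L_g$ of $g(0)$ and vanishes beyond distance $3\sigma L_g$. The resulting form $\omega$ has $[g](\omega)=1$. Since $\sigma$ is arbitrary, $g(0)\in S(g)$. ∎

### 3.3 Local Controllability with Long Holds

**Theorem 2.** *Let $f$ be odd and satisfy Assumption 1 and (2). Assume also:*

**(LS)** *For every $\eta>0$ there is a neighborhood of $0$ from each point of which some measurable input gives $|x(t)|<\eta$ and $|u(t)|<\eta$ for all $t\ge0$, and $e^{\mu t}x(t)\to0$.*

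*Fix $\tau,\delta,\varepsilon>0$. Let $f_j$ satisfy Assumption 1 with the same $L$ and converge to $f$ locally uniformly, and let $\xi_j,\xi_j'\to0$. Then, for all large $j$, some word of length $N$ and amplitude less than $\varepsilon$ steers $\dot x=f_j(x,u)$ from $\xi_j$ to $\xi_j'$.*

**Proof.** Put $\ell_k=(n+2)^k$. We prove the following statement for $k=0,\dots,n$:

> $(\mathrm R_k)$ There are $k$-regular words of length $\ell_k$ and arbitrarily small amplitude.

The statement $(\mathrm R_0)$ is trivial. Suppose that $k<n$, that $(\mathrm R_k)$ holds, and that $(\mathrm R_{k+1})$ fails. Then there is $\varepsilon_0>0$ such that
$$\text{no word of length }\ell_{k+1}\text{ and amplitude less than }\varepsilon_0\text{ is }(k+1)\text{-regular}. \tag{6}$$
We will construct a locally invariant null set through the origin and show that it contradicts (LS).

*Step 1: a null set through the origin.* Apply Lemma 1 to the $k$-regular words of length $\ell_k$ and amplitude less than $\varepsilon_0$. We obtain such a word $w$, and a word $v$ of length at most $n\ell_k$, with $\|v\|<\varepsilon_0$ and $E(wv)=0$.

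Take $\gamma$ and $g$ for $w$ as in (5), with $\varepsilon_0$ in place of $\varepsilon$, and set
$$G=\Phi_v\circ g,\qquad S=S(G).$$
By Lemma 2 and (F1), $0\in S$ and $0\notin G(\partial Q^k)$. The compact set $S$ lies in a Lipschitz image of $Q^k$, and $k<n$. It therefore has Lebesgue measure zero in $\mathbb R^n$.

*Step 2: local invariance.* Choose $r>0$ with $|G|\ge3r$ on $\partial Q^k$. Choose $s_0\in(0,\delta/2)$ such that $|\phi^u_{-s}(z)-z|<r$ for all $z\in G(Q^k)$, $|u|<\varepsilon_0$ and $s\in[0,s_0]$. We claim that, for these $u$ and $s$,
$$z\in S,\ |z|<r\quad\Longrightarrow\quad\phi^u_{-s}(z)\in S. \tag{7}$$

Put $h=\tau+\delta/2$. For $(\theta,\sigma)\in Q^k\times[0,1]$ define
$$H(\theta,\sigma)=\phi^u_{h-\sigma s}(G(\theta))=E\big(\gamma(\theta)\,v\,(u,h-\sigma s)\big).$$
The words on the right have amplitude less than $\varepsilon_0$ and length at most $(n+1)\ell_k+1\le\ell_{k+1}$. Pad them to length $\ell_{k+1}$.

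If $H$ had a derivative of rank $k+1$ at an interior point, restriction to a small cube around that point would contradict (6). By Rademacher's theorem, (F2) therefore applies. Together with (F1), it shows that the sets $\phi^u_{h-s}(S)$ and $\phi^u_h(S)$ coincide outside the compact set $\Lambda=H(\partial Q^k\times[0,1])$.

Every point of $\phi^u_{-h}(\Lambda)$ has norm greater than $2r$, whereas $|\phi^u_{-s}(z)|<2r$. Hence $\phi^u_{h-s}(z)\notin\Lambda$, and so $\phi^u_{h-s}(z)\in\phi^u_h(S)$. Applying $\phi^u_{-h}$ proves (7).

*Step 3: invariance limits the decay rate.* Use (LS) with $\eta=\min\{\varepsilon_0,r/2\}$. Since $S$ is null, we may take $x(0)\notin S$. Along the corresponding solution, $D(t)=\operatorname{dist}(x(t),S)$ is Lipschitz. Also $D(t)\le|x(t)|$, because $0\in S$.

Consider $t>0$ at which $D$ is differentiable and $\dot x(t)=f(x(t),u(t))$. Almost every $t$ has these properties. If $D(t)=0$, then $\dot D(t)=0$.

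Otherwise let $z\in S$ be nearest to $x(t)$. Then $|z|\le2|x(t)|<r$. By (7) and (2), as $s\downarrow0$,
$$
\begin{aligned}
D(t-s)&\le|x(t-s)-\phi^{u(t)}_{-s}(z)|\\
&=\big|x(t)-z-s\big(f(x(t),u(t))-f(z,u(t))\big)\big|+o(s)\\
&\le(1+\mu s)D(t)+o(s).
\end{aligned}
$$
Thus $\dot D\ge-\mu D$ almost everywhere, and
$$e^{\mu t}|x(t)|\ge e^{\mu t}D(t)\ge D(0)>0.$$
This contradicts (LS). By induction, $(\mathrm R_n)$ holds.

*Step 4: exact steering.* By $(\mathrm R_n)$ and Lemma 1, there are an $n$-regular word $w$ and a word $v$, both of amplitude less than $\varepsilon$, with $E(wv)=0$. Their total length is at most $(n+1)\ell_n$. Pad $w$ so that the total is $N$, and take $\gamma,g,\Pi$ as in (5).

Let $\Phi^j$ denote the word maps of $f_j$. By Gronwall's inequality,
$$\Phi^j_{\gamma(\theta)}(\xi_j)\to g(\theta)\ \text{ uniformly in }\theta,\qquad (\Phi^j_v)^{-1}(\xi_j')\to\Phi_v^{-1}(0)=g(0).$$
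By (5), for large $j$ the continuous map
$$\theta\mapsto\theta-\Pi\Big(\Phi^j_{\gamma(\theta)}(\xi_j)-(\Phi^j_v)^{-1}(\xi_j')\Big)$$
sends the closed unit ball into itself. By Brouwer's theorem it has a fixed point $\theta_j$. Since $\Pi$ is invertible, the word $\gamma(\theta_j)v$ steers $\xi_j$ to $\xi_j'$. ∎

### 3.4 Proof of Theorem 1

**(i)⇒(ii).** For $R>0$ put $f_R(z)=f(Rz)/R$. Dividing the state and the input by $R$ turns solutions for $f$ into solutions for $f_R$. Each $f_R$ satisfies Assumption 1, (2) and (i) with the same constants.

We claim that there is $r\in(0,1)$ with the following property. For every $R\in(0,r]\cup[1/r,\infty)$, the plant $f_R$ can be steered between any two points of norm at most $r$ by a word of length $N$ and amplitude less than one.

Suppose not. Taking $r=1/j$ gives $R_j\in(0,1/j]\cup[j,\infty)$ and points $\xi_j,\xi_j'\to0$ for which no such word exists. By the Arzelà–Ascoli theorem, a subsequence of $f_j=f_{R_j}$ converges locally uniformly to some $f_*$. This limit satisfies Assumption 1 and (2), and it is odd by Assumption 2.

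To verify (LS) for $f_*$, choose $T>0$ and $\rho$ with
$$ce^{-\lambda_0T}<\rho<e^{-\mu T}\le1.$$
Given $x_0\ne0$, apply to $f_*$ on $[0,T]$ the input that (i) supplies for $f_j$. These inputs, and the corresponding solutions for $f_j$, are bounded independently of $j$. For large $j$, Gronwall's inequality therefore gives $|x(T)|\le\rho|x_0|$ for $f_*$.

Repeat this on successive intervals of length $T$, using zero input if the origin is reached. We obtain
$$|u(t)|\le c|x_0|,\qquad |x(t)|\le c'\rho^{t/T}|x_0|,$$
with $c'$ independent of $x_0$. Hence (LS) holds. Theorem 2 with $\varepsilon=1$ now contradicts the choice of $\xi_j,\xi_j'$, and the claim follows.

Given $x_0,x_1$, put $s=|x_0|+|x_1|$. The case $s=0$ is trivial. Otherwise take $R=s/r$ if $s/r\notin(r,1/r)$, and $R=1/r$ if $s/r\in(r,1/r)$. In both cases $s/r\le R\le s/r^3$. Steer $f_R$ from $x_0/R$ to $x_1/R$ and multiply the input by $R$. This proves (ii) with $C=r^{-3}$.

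**(ii)⇒(iii).** We use a minimum of finite-horizon costs, a device familiar from switched systems (Zhang et al., 2009; see also Jungers and Mason, 2016). Put $\bar\tau=\tau+\delta$ and $q=e^{\lambda\bar\tau}$. For a nonnegative, globally Lipschitz function $W$, define
$$(\mathcal TW)(x)=\min_{u\in\mathbb R^m,\ h\in[\tau,\bar\tau]}\big\{|x|+|u|+qW(\phi^u_h(x))\big\}. \tag{8}$$
The minimum is attained because of the term $|u|$. If $W$ has Lipschitz constant $L_W$, then $\mathcal TW$ has Lipschitz constant at most $1+qe^{L\bar\tau}L_W$.

By (ii), some word of length $N$ steers $x$ to $0$ with amplitude at most $C|x|$. Let $x_j$ and $u_j$, $0\le j<N$, be the state and the input at the start of each hold. Gronwall's inequality gives $M_0\ge1$, independent of $x$, with
$$\sum_{j=0}^{N-1}q^j(|x_j|+|u_j|)\le M_0|x|.$$
Take any $M\ge M_0$ and set
$$V_0(x)=M|x|,\qquad V_{j+1}=\mathcal TV_j,\qquad V=\min_{0\le j<N}V_j. \tag{9}$$
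Then $V$ is globally Lipschitz, and $|x|\le V(x)\le M|x|$.

The word above has zero terminal cost, so $V_N(x)\le M_0|x|\le V_0(x)$. Since $\mathcal T$ commutes with finite minima,
$$\mathcal TV=\min_{1\le j\le N}V_j\le V.$$
Let $(\kappa(x),\bar Z(x))$ be any minimizer in (8) for $W=V$. Then
$$|\kappa(x)|+qV\big(\phi^{\kappa(x)}_{\bar Z(x)}(x)\big)\le V(x). \tag{10}$$

Consider the closed loop, and write $h_i=\bar Z(x(t_i))$. For all finite $t\in[t_i+h_i,t_{i+1}]$,
$$V(x(t))\le e^{-\lambda(t-t_i)}V(x(t_i)).$$
This holds at the left endpoint by (10), before $t_{i+1}$ by (3), and at $t_{i+1}$ by continuity. Hence $V(x(t_i))\le e^{-\lambda t_i}V(x(0))$.

By (10), the held input has norm at most $V(x(t_i))$. During the countdown, Gronwall's inequality then gives
$$|x(t)|\le e^{L\bar\tau}(1+L\bar\tau)V(x(t_i)).$$
These bounds prove (4).

**(iii)⇒(i).** Take $\lambda>\mu$ and use the closed-loop input. ∎

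**Remark 1.** Once $\tau,\delta,\lambda$ are prescribed, the design (8)–(9) has one tuning parameter, $M$. Any $M\ge1$ with $V_N\le V_0$ works, and the theorem shows that all large $M$ do. The proof gives no numerical bound on $M_0$, and $\kappa$ may be discontinuous. The number $N$ is only the design horizon. The controller stores nothing but its last sample and the elapsed time.

**Remark 2.** Taking $f_j=f$ in Theorem 2 gives a local result of independent interest. Suppose an odd Lipschitz plant can be brought to the origin from all nearby states, with arbitrarily small inputs and excursions. Then it is locally controllable by $N$ holds with lengths in any prescribed window. Neither a linearization nor a Lie bracket needs to exist.

## 4. Standard Classes of Plants and Robustness

### 4.1 Triangular and Linear Systems

**Corollary 1.** *Under Assumptions 1 and 2, statements (i)–(iii) hold for each of the following plants, whatever its Lipschitz constant.*

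**(a)** *$\dot x_j=x_{j+1}+\psi_j(x,u)$ for $j=1,\dots,p$, where $x_j\in\mathbb R^m$, $x_{p+1}=u$, and $|\psi_j(x,u)|\le L'(|x_1|+\dots+|x_j|)$.*

**(b)** *$\dot x=Ax+B(u+\psi(x))$, where $(A,B)$ is controllable and $\psi$ is globally Lipschitz with $\psi(0)=0$.*

**Proof.** It suffices to check (i). For (a) we use the classical high-gain scaling (Tsinias, 1991). Let $(A_0,B_0)$ be the chain of integrators. Choose $K$ and $P>0$ with
$$(A_0+B_0K)^\top P+P(A_0+B_0K)=-I.$$
For $\sigma\ge1$ put $z_j=\sigma^{1-j}x_j$ and $u=\sigma^pKz$. Then $\dot z-\sigma(A_0+B_0K)z$ has norm at most $c_1|z|$, with $c_1$ independent of $\sigma$. Thus
$$\tfrac{d}{dt}z^\top Pz\le-(\sigma-2c_1|P|)|z|^2,$$
and large $\sigma$ gives any decay rate.

For (b), take $u=Kx-\psi(x)$ and place the eigenvalues of $A+BK$ strictly to the left of $-\mu$. ∎

For a linear plant, (ii) and case (b) show that (i) is equivalent to controllability.

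### 4.2 Robustness Analysis

Now let
$$\dot x=f(x,u)+d(t),\qquad y=x+\nu(t), \tag{11}$$
where $d$ is measurable and $|d(t)|,|\nu(t)|\le\Delta$ for all $t$. The controller does not know $\Delta$.

**Proposition 1.** *Let Assumptions 1 and 2 and condition (i) hold, and use the design (8)–(9) in (3). There is $C$, independent of $x(0)$, $d$, $\nu$ and $\Delta$, such that every solution of (11), (3) satisfies*
$$t_{i+1}-t_i\ge\tau,\qquad |x(t)|\le C\big(e^{-\lambda t}|x(0)|+\Delta\big).$$

**Proof.** The countdown enforces the first bound. Let $L_V$ be a Lipschitz constant of $V$, and write $y_i=y(t_i)$ and $h_i=\bar Z(y_i)$. Gronwall's inequality gives
$$\big|x(t_i+h_i)-\phi^{\kappa(y_i)}_{h_i}(y_i)\big|\le e^{L\bar\tau}(1+\bar\tau)\Delta.$$
Put $c_2=L_V\big(1+e^{L\bar\tau}(1+\bar\tau)\big)\ge2L_V$. By (10), the inequality
$$V(x(t))\le e^{-\lambda(t-t_i)}V(x(t_i))+c_2\Delta \tag{12}$$
holds at $t=t_i+h_i$. It holds on $[t_i+h_i,t_{i+1})$ by (3), since $|V(y)-V(x)|\le L_V\Delta$. It extends to a finite $t_{i+1}$ by continuity. Iterating gives
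$$V(x(t_i))\le e^{-\lambda t_i}V(x(0))+\frac{c_2\Delta}{1-e^{-\lambda\tau}}.$$
After each countdown, (12) bounds the state. During the countdown, use Gronwall's inequality and $|\kappa(y_i)|\le V(x(t_i))+L_V\Delta$. ∎

## 5. Examples

### 5.1 The Symmetry Cannot Be Dropped

Consider the smooth input-affine plant
$$\dot x_1=x_2,\qquad \dot x_2=-x_1+u,\qquad \dot x_3=\tfrac1{20}x_3+\psi(x_2),$$
with $\psi(s)=s+\frac12(\sqrt{1+s^2}-1)$. Here $\psi(0)=0$ and $\frac12<\psi'<\frac32$. Assumption 1 holds, and Assumption 2 fails only at infinity.

*Condition (i) holds.* Steer $(x_1,x_2)$ to zero in unit time with an input linear in $x_0$, and restart the clock. Let $\chi$ be a smooth function that rises monotonically from $0$ to $1$ on $[0,1]$, equals $1$ on $[1,101]$, and falls monotonically to $0$ on $[101,102]$, with $\dot\chi(0)=\dot\chi(102)=0$.

The input $u=a(\ddot\chi+\chi)$ gives $x_1=a\chi$ and
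$$e^{-102/20}x_3(102)=x_3(0)+J(a),\qquad J(a)=\int_0^{102}e^{-t/20}\psi(a\dot\chi)\,dt.$$
For $a\neq0$,
$$J(a)/a\ge\tfrac12e^{-1/20}-\tfrac32e^{-5}>0.4.$$
By continuity, some $|a|\le2.5|x_3(0)|$ gives $x(102)=0$. Thus every state reaches the origin in a fixed time at linear cost, and (i) holds for every $\lambda_0$.

*No controller with MIET at least $20$ is globally stabilizing.* During a hold starting at time $0$, we have $x_2=\alpha\cos(t+\varphi)$ with $\alpha\ge0$. The variable $\xi=x_3-10$ satisfies
$$\dot\xi\ge\tfrac1{20}\xi+\alpha\dot P,\qquad P(t)=\int_0^t\big(\cos(s+\varphi)+\tfrac12|\cos(s+\varphi)|\big)\,ds\ \ge\ \frac t\pi-3.$$
Integration by parts gives, for $h\ge20$,
$$\int_0^he^{-t/20}\dot P\,dt\ge\frac{20}{\pi}(1-e^{-h/20})-3>0.$$
Hence $\xi(h)\ge e^{h/20}\xi(0)$, whatever value is held. If all holds last at least $20$, every solution with $x_3(0)>10$ is unbounded.

### 5.2 The Threshold $\lambda_0>\mu$ Is Sharp

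Put $\zeta=x_1-\operatorname{median}(0,x_1,u)$ and consider
$$\dot x_1=-x_1+24x_2+16\zeta,\qquad \dot x_2=-24x_1-x_2.$$
This plant is odd and globally Lipschitz. Since $\zeta$ is nondecreasing in $x_1$, (2) holds with $\mu=1$. The linear feedback $u=x_1$ gives $\zeta=0$ and $|x(t)|=e^{-t}|x(0)|$. Thus the estimates in (i) hold with $\lambda_0=\mu$.

Now hold $u$ constant. The number $\zeta$ lies between $0$ and $x_1$, and equals $x_1$ when $x_1u\le0$. For a nonzero solution with polar angle $\vartheta$,
$$-32\le\dot\vartheta\le-16,\qquad \frac d{dt}\log|x|=-1+\frac{16\zeta x_1}{|x|^2}.$$
A full turn takes at most $\pi/8$. The last term is nonnegative and equals $16\cos^2\vartheta$ on a half-plane. Its integral over a full turn is therefore at least $16(\pi/2)/32=\pi/4$.

Each full turn thus raises $\log|x|$ by at least $\pi/8$, and an incomplete turn lowers it by at most $\pi/8$. A hold of length at least $\pi/8$ contains a full turn, so it cannot reduce $|x|$. No controller with such an MIET makes any nonzero solution converge to the origin.

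### 5.3 Periodic Sampling Is Not Enough

Consider
$$\dot x_1=x_2,\qquad \dot x_2=-\Omega(x_1)^2x_1+u,\qquad \Omega(s)=2+\sin\log\log(e+s^2).$$
We have $|s\Omega'(s)|\le2/\log(e+s^2)$, so the plant is globally Lipschitz. It is also odd and triangular. By Corollary 1, mechanism (3) achieves every MIET and every decay rate, with any slack $\delta>0$.

In contrast, no fixed period $h\ge\pi/3$ allows the state and input bounds in (4), for any $C,\lambda>0$. Choose $\Omega_0\in[1,3]$ with $\Omega_0h\in\pi\mathbb Z$, and $R_j\to\infty$ with $\Omega(R_j)=\Omega_0$. Then $f_{R_j}$ converges locally uniformly to the linear oscillator of frequency $\Omega_0$.

Suppose the bounds held. Start from $(0,R_j)$, divide the state and the input by $R_j$, and pass to a subsequence along which every held value converges. The limit is a solution of the linear oscillator, with input constant on each $[ih,(i+1)h)$, that starts at $(0,1)$ and tends to zero. On each hold, however, $x_2$ is a sinusoid of frequency $\Omega_0$. Hence $|x_2(ih)|=1$ for all $i$, a contradiction.

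## 6. Concluding remarks

For globally Lipschitz, asymptotically odd plants, one continuous-time decay rate above $\mu$ is necessary and sufficient for the MIET and the decay rate to be both freely designable. The resulting controller uses a zero-order hold and a countdown. It keeps its MIET, and is input-to-state stable, under disturbances and measurement noise.

The design requires a model, and the iteration (8) is expensive in high dimension. We have not estimated how the constants grow with $\tau$, and we do not claim that $N=(n+2)^{n+1}$ is optimal. A checkable criterion for plants that are asymmetric at infinity remains to be found.
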